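\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\Exp}{\mathds{E}}
\newcommand{\Ind}{\mathds{I}}

\title{A Short Proof of the Regret Bound for\\ Combinatorial Bandits with Filtered Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Motivated by a problem in search, Grant, Leslie, Glazebrook and Szechtman proved an $\mathcal{O}(\ln n)$ regret bound for Robust-F-CUCB, an upper confidence bound algorithm for Combinatorial Multi-Armed Bandit (CMAB) problems with heavy tails and filtered observations. We give a short, self-contained proof of their theorem. It consists of one deterministic inequality for the number of suboptimal rounds, followed by taking its expectation. It needs no auxiliary counters, no event on which all confidence intervals hold, and no threshold beyond which an arm is sufficiently sampled. The logarithmic term appears instead as a moment of a single random variable. The same calculation divides the leading coefficient of the bound by at least four.
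\end{abstract}

\section{Introduction}

In this paper we give a simpler proof of the main result of \citet{Grant2017}, their Theorem 1. The result concerns a Combinatorial Multi-Armed Bandit (CMAB) problem, where an agent repeatedly chooses a subset of $k$ arms and sees only a randomly distorted, or \emph{filtered}, version of each chosen arm's outcome. It states that the Robust-F-CUCB algorithm has logarithmic regret, with explicit constants, whenever its mean estimator is suitably concentrated.

Our proof has two steps. The first observes that a suboptimal round requires either an index that is too low or a played arm whose index is too high, and that an arm is played only once with any given number of observations. The second takes expectations. All the estimation errors can be compared with one exponential random variable, so the probabilities that an index is too high add up to at most a single moment.

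The original proof adapts the analyses of \citet{Chen2013} and \citet{Bubeck2013}, which descend from \citet{Auer2002}. It maintains a second family of counters alongside the play counts, fixes a threshold at which an arm is sufficiently sampled, and derives a contradiction above that threshold on an event where all confidence intervals hold. The analyses of related CMAB models by \citet{Kveton2015}, \citet{Chen2016} and \citet{Wang2017} count in other ways and obtain finer dependence on the gaps, but they too rest on a confidence event and sampling thresholds. So does the deliberately minimal treatment of single-play bandits by \citet{Krishnamurthy2025}.

The argument closest to ours is that of \citet[Section 6 and Lemma 7]{Garivier2011} for single-play bandits; see also \citet[Chapter 8]{Lattimore2020}. We take from it the ideas of separating low indices from high ones and of summing the high ones over sample sizes rather than rounds. We take the basic comparison of rewards, (\ref{Optimism}) below, from \citet{Chen2013}. Garivier and Capp\'e go on to cut their sum at a threshold and estimate the remainder. Our contribution is to carry their decomposition over to this combinatorial problem, where it makes the counters and the confidence event unnecessary, and to bound the whole sum at once, which removes the threshold as well.

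Section \ref{Motivation} illustrates the argument in the search problem, and Section \ref{Framework} sets out the model. Section \ref{Main} states the theorem and two complements, and Section \ref{Discussion} compares the two proofs. The proof of the theorem is in Appendix \ref{Proof}.

\section{Motivating Example - Errors in Search} \label{Motivation}

In the application of \citet{Grant2017} the arms are cells of a region. In each round a Poisson number of objects, with unknown mean $\mu_i$, appears in cell $i$. A searcher who covers the set $S$ finds each object in a cell $i\in S$ with known probability $\gamma_{i,S}$, so her expected reward is $\sum_{i\in S}\gamma_{i,S}\mu_i$.

Suppose she gives every cell an optimistic rating and covers the set that would be best if the ratings were the true means. If no cell is underrated, and each covered cell is overrated by less than $d$, then she loses less than $kd$ in expectation. For small $d$ this forces her choice to be optimal. Every mistake can therefore be blamed on one cell. Underrating is rare because the ratings are optimistic. Overrating cannot be blamed for long, because each such mistake brings a new observation of the cell responsible. Our proof counts these two kinds of error directly.

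\section{Framework} \label{Framework}

We use the model of \citet{Grant2017}. Arm $i\in\{1,\dots,k\}$ has outcome distribution $\nu_i$ with mean $\mu_i$. In round $t$ the agent plays a combination $S_t$ from a family $\mathcal{S}$ of subsets of the arms, in which every arm occurs. Each $i\in S_t$ generates a hidden outcome $X$ from $\nu_i$, and the agent observes a draw from a filtering distribution $\tilde\nu_i(X,S_t)$. The expected reward of a combination $S$ is $r_{\bs\mu}(S)$, where $\bs\mu=(\mu_1,\dots,\mu_k)$. We write $T_{i,t}$ for the number of plays of arm $i$ in rounds $1,\dots,t$, and $\hat\mu_{i,s}$ for the estimate of $\mu_i$ formed from its first $s$ observations.

The first two assumptions concern arbitrary arguments $\bs\mu,\bs\mu'$ of the reward function, including the index vectors supplied by the algorithm.

\medskip\noindent
\emph{\textbf{Assumption 1} - Monotonicity}:
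If $\mu_i\le\mu_i'$ for every $i$, then $r_{\bs\mu}(S)\le r_{\bs\mu'}(S)$ for every $S\in\mathcal{S}$.

\medskip\noindent
\emph{\textbf{Assumption 2} - Bounded Smoothness}:
For some strictly increasing function $f$, we have $|r_{\bs\mu}(S)-r_{\bs\mu'}(S)|\le f(\Lambda)$ whenever $|\mu_i-\mu_i'|\le\Lambda$ for every $i\in S$.

\medskip\noindent
\emph{\textbf{Assumption 3} - Concentration of Mean Estimator}:
There are $\epsilon\in(0,1]$ and $c,v>0$ such that for every arm $i$, every $s\ge1$, every $\delta\in(0,1)$ and either sign,
\begin{equation}
\Prob\bigg(\pm(\hat\mu_{i,s}-\mu_i)\ge v^{\frac{1}{1+\epsilon}}\Big(\frac{c\ln(1/\delta)}{s}\Big)^{\frac{\epsilon}{1+\epsilon}}\bigg)\le\delta. \label{Concentration}
\end{equation}

As in the proof of \citet{Grant2017}, Assumption 3 refers to the observations that the algorithm actually collects. Appendix \ref{Reading} shows that the theorem requires this reading. An event involving $\hat\mu_{i,s}$ is taken not to occur if arm $i$ is never played $s$ times.

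\section{Robust-F-CUCB} \label{Main}

We first fix notation and state the general bound. We then consider estimators that are tuned to the confidence level, and an instance which shows that our leading coefficient is sharp.

\subsection{Regret Notation}

Let $\opt_{\bs\mu}=\max_{S\in\mathcal{S}}r_{\bs\mu}(S)$. The regret after $n$ rounds is
\[
Reg_{n,\bs\mu}=\Exp\sum_{t=1}^n\big(\opt_{\bs\mu}-r_{\bs\mu}(S_t)\big).
\]
We may suppose that some combination is suboptimal, since otherwise the regret is zero. Let $\Delta_{min}$ and $\Delta_{max}$ be the smallest and largest positive values of $\opt_{\bs\mu}-r_{\bs\mu}(S)$. We abbreviate
\[
p=\frac{1+\epsilon}{\epsilon},\qquad a=cv^{1/\epsilon},\qquad d=f^{-1}(\Delta_{min}),
\]
where $d$ exists and is positive, as the original bound presupposes. In this notation (\ref{Concentration}) reads
\begin{equation}
\Prob\big(\pm(\hat\mu_{i,s}-\mu_i)\ge(ax/s)^{1/p}\big)\le e^{-x}\qquad\text{for all }x>0. \label{Tail}
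\end{equation}

\subsection{General Algorithm Statement and Regret Bound}

The index that \citet{Grant2017} assign in round $t$ to an arm with $s$ observations is
\[
\bar\mu_{i,s,t}=\hat\mu_{i,s}+\Big(\frac{3a\ln t}{s}\Big)^{1/p}.
\]
We call the second summand the inflation term. Their policy is recalled in Algorithm 1.

\begin{algorithm}[ht]
\caption{Robust-F-CUCB}
\textbf{Initialisation Phase:} In round $i=1,\dots,k$, play any combination containing arm $i$.\\
\textbf{Loop Phase:} In round $t>k$, form the vector $\bar{\bs\mu}_t=(\bar\mu_{i,T_{i,t-1},t})_{i=1}^k$ and play any $S_t\in\mathcal{S}$ that maximises $r_{\bar{\bs\mu}_t}$.
\end{algorithm}

\medskip\noindent
\emph{\textbf{Theorem 1:}} Under Assumptions 1--3, Robust-F-CUCB satisfies, for every $n\ge1$, the bound of \citet{Grant2017},
\begin{equation}
Reg_{n,\bs\mu}\le\Bigg(3cv^{\frac1\epsilon}\bigg(\frac{2}{f^{-1}(\Delta_{min})}\bigg)^{\frac{1+\epsilon}{\epsilon}}\ln n+\frac{\pi^2}{3}+1\Bigg)\cdot k\cdot\Delta_{max}. \label{Original}
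\end{equation}
It also satisfies the following bound, which is smaller for every $n\ge2$:
\begin{equation}
Reg_{n,\bs\mu}\le\bigg(\frac{a}{d^{\,p}}\Big(1+(3\ln n)^{1/p}\Big)^{p}+2\bigg)\cdot k\cdot\Delta_{max}. \label{Sharper}
\end{equation}

\noindent
\emph{Proof:} See Appendix \ref{Proof}. The only outside result used there is Minkowski's inequality.

\subsection{Estimators Tuned to the Confidence Level}

Assumption 3 asks one estimator to work for all $\delta$. Some robust estimators take $\delta$ as an input, among them the filtered truncated mean of \citet{Grant2017}. The first step of our proof covers these too. To finish in this variant we use the customary threshold in place of the moment calculation.

\medskip\noindent
\emph{\textbf{Proposition 2:}} Let Assumptions 1 and 2 hold. Suppose that for each $\delta$ an estimator $\hat\mu_{i,s}(\delta)$ satisfies (\ref{Concentration}) at that $\delta$, and that $\bar\mu_{i,s,t}$ is formed from $\hat\mu_{i,s}(t^{-3})$. Then (\ref{Original}) still holds.

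\medskip\noindent
\emph{Proof:} Step 1 of Appendix \ref{Proof} gives (\ref{Count}) with $\max_{s<t\le n}\bar\mu_{i,s,t}$ in place of $\bar\mu_{i,s,n}$. The first inner sum there has expectation below $1$, as before. Put $\ell=3a(2/d)^p\ln n$. For $\ell<s<t\le n$ the inflation term is less than $d/2$, so $\bar\mu_{i,s,t}\ge\mu_i+d$ forces the estimation error to exceed the inflation term. This has probability at most $t^{-3}$. The second inner sum therefore has expectation at most $\ell+\sum_{1\le s<t}t^{-3}<\ell+1$, and the regret is at most $(\ell+3)k\Delta_{max}$. $\square$

\subsection{Noiseless Rewards}

As $n\to\infty$, the right side of (\ref{Sharper}) is asymptotic to $3ad^{-p}k\Delta_{max}\ln n$. The next instance matches this up to a factor $(k-1)/k$, so no smaller constant than $3$ is valid for all $k$.

\medskip\noindent
\emph{\textbf{Proposition 3:}} Let $\mathcal{S}$ consist of the $k\ge2$ singletons, with no filtering. Let arm 1 always pay $\Delta>0$, let the other arms always pay $0$, and let the estimator return the observed value. Then Assumptions 1--3 hold with $f(x)=x$ and any $\epsilon,c,v$, and
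\[
Reg_{n,\bs\mu}\sim3a\Delta^{-p}(k-1)\Delta\ln n .
\]

\noindent
\emph{Proof:} The assumptions hold because $r_{\bs\mu}(\{i\})=\mu_i$ and the estimates are exact. An arm $i\ne1$ is played in the loop phase only if its inflation term is at least $\Delta$. Hence $T_{i,n}\le1+3a\Delta^{-p}\ln n$, and $T_{1,n}\sim n$. The last round $t\le n$ in which arm 1 is played thus has $t\sim n$, and the index of arm 1 in that round is $\Delta+o(1)$. No other index is larger, so $T_{i,n}\ge3a(\Delta+o(1))^{-p}\ln t$ for each $i\neq1$. $\square$

\section{Discussion} \label{Discussion}

Two ingredients of the original proof remain in ours: the comparison of rewards under optimism, and the convergence of $\sum_{s<t}t^{-3}$. The rest is replaced by (\ref{Count}) and (\ref{Moment}). The auxiliary counters go because a pair $(i,s)$ already identifies at most one play. The confidence event goes because each term of (\ref{Count}) involves one estimate and one direction of error, so linearity of expectation suffices. The sampling threshold, and with it the division of rounds into two regimes, goes because a sum of tail probabilities is an expectation.

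The shorter route is also the sharper one. On a two-sided confidence event an index may exceed its mean by twice the inflation term, which is the source of the factor $2^p\ge4$ in (\ref{Original}). In (\ref{Moment}) the estimation error is charged at its typical size, which does not grow with $n$. In the search problem we may take $f(\Lambda)=k\Lambda$. For an estimator satisfying Assumption 3 with $\epsilon=1$, the asymptotic coefficient of $\ln n$ is then $3cvk^3\Delta_{max}/\Delta_{min}^2$, a quarter of the original. Like \citet{Grant2017}, we charge $\Delta_{max}$ for every suboptimal round, and we have not pursued the finer dependence on individual gaps found in \citet{Chen2016}.

\appendix

\section{Proof of Theorem 1} \label{Proof}

Let $N$ be the number of suboptimal rounds among the first $n$, so that $Reg_{n,\bs\mu}\le\Delta_{max}\,\Exp N$.

\medskip\noindent
\emph{Step 1: Counting.} Suppose that in a round $t>k$ every arm $i$ has index at least $\mu_i$, and every played arm $i$ has index less than $\mu_i+d$. Then Assumption 1, the choice of $S_t$ and Assumption 2 give in turn
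\begin{equation}
\opt_{\bs\mu}\le\opt_{\bar{\bs\mu}_t}=r_{\bar{\bs\mu}_t}(S_t)<r_{\bs\mu}(S_t)+f(d). \label{Optimism}
\end{equation}
As $f(d)=\Delta_{min}$, the round is optimal. So in a suboptimal round $k<t\le n$ some arm $i$, with $s=T_{i,t-1}\in\{1,\dots,t-1\}$, either has $\bar\mu_{i,s,t}<\mu_i$, or is played and has $\bar\mu_{i,s,n}\ge\bar\mu_{i,s,t}\ge\mu_i+d$. The latter happens at most once for each pair $(i,s)$, since playing an arm increases its count. Hence
\begin{equation}
N\le k+\sum_{i=1}^k\Bigg(\sum_{1\le s<t\le n}\Ind\{\bar\mu_{i,s,t}<\mu_i\}+\sum_{1\le s<n}\Ind\{\bar\mu_{i,s,n}\ge\mu_i+d\}\Bigg). \label{Count}
\end{equation}

\noindent
\emph{Step 2: Expectations.} By (\ref{Tail}) with $x=3\ln t$, the first inner sum has expectation at most $\sum_{1\le s<t}t^{-3}\le\sum_{t\ge2}t^{-2}<1$.

For the second, let $Z$ be exponential with mean $1$. Then $\Prob(\hat\mu_{i,s}-\mu_i\ge y)\le\Prob((aZ/s)^{1/p}\ge y)$ for all real $y$: this is (\ref{Tail}) if $y>0$, and is trivial otherwise. Taking $y=d-(3a\ln n/s)^{1/p}$ and writing $W=Z^{1/p}+(3\ln n)^{1/p}$, we obtain
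\begin{equation}
\sum_{s\ge1}\Prob(\bar\mu_{i,s,n}\ge\mu_i+d)
\le\sum_{s\ge1}\Prob\Big(\frac{aW^p}{d^{\,p}}\ge s\Big)
\le\frac{a\,\Exp W^p}{d^{\,p}}
\le\frac{a}{d^{\,p}}\Big(1+(3\ln n)^{1/p}\Big)^p. \label{Moment}
\end{equation}
The last step is Minkowski's inequality, with $\|Z^{1/p}\|_p=(\Exp Z)^{1/p}=1$. Substituting both estimates into (\ref{Count}) proves (\ref{Sharper}).

For $n\ge2$ we have $1\le3\ln n$, so $(1+(3\ln n)^{1/p})^p\le2^p\cdot3\ln n$ and (\ref{Original}) follows. For $n=1$ it follows from $Reg_{1,\bs\mu}\le\Delta_{max}$. $\square$

\section{The Reading of Assumption 3} \label{Reading}

This appendix is not used in any proof above. It shows that (\ref{Original}) can fail if (\ref{Concentration}) is required only for sequences of combinations fixed in advance.

Let $k=2$ and $\mathcal{S}=\{\{1\},\{1,2\},\{2\}\}$. Arm 1 has independent Bernoulli$(1/2)$ outcomes $X_1,X_2,\dots$. Its $j$th observation is $X_j+2b_j$, where $b_j=1$ if that play uses $\{1,2\}$ and $b_j=0$ otherwise. Arm 2 always has outcome $1$, which is observed as $5$. Each observation thus reveals its arm and its outcome, and those of arm 1 also reveal $b_j$. The reward is the outcome of the lowest-numbered arm played. Assumptions 1 and 2 hold with $f(x)=x$, and $\{2\}$ is the only optimal combination.

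Let the estimator return the true mean, except that $\hat\mu_{1,s}=3/2$ when $s\ge2$ and $b_j=X_{j-1}$ for all $j=2,\dots,s$. For any fixed sequence $(b_j)$, this error of size $1$ has probability $2^{1-s}\le e^{-s/3}$. So (\ref{Concentration}) holds for every fixed sequence, with $\epsilon=v=1$ and $c=3$.

Now initialise the algorithm with $\{1\}$ and $\{2\}$, and always break the tie between $\{1\}$ and $\{1,2\}$ so that $b_j=X_{j-1}$. The index of arm 1 is then at least $3/2$ throughout the loop phase; when $s=1$ this is because the inflation term exceeds $1$. Hence $\{2\}$ is chosen in that phase only if $(9\ln t/T_{2,t-1})^{1/2}\ge1/2$. It is therefore played at most $1+36\ln n$ times in $n$ rounds, and the regret is linear.

\end{document}
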